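\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RH}{\mathsf{R}_{\mathsf{H}}}
\newcommand{\RTV}{\mathsf{R}_{\mathsf{TV}}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pdim}{\operatorname{Pdim}}
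\newcommand{\av}[1]{\langle #1\rangle_k}

\title{Classification induced density estimation without boundedness:\\
an optimal oracle inequality with a universal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional density can be learned by training a neural network to tell observed responses from simulated ones. The oracle inequality of Dai, Fan, Gu and Mukherjee for this method (CINDES) requires compact support and a density between $1/B$ and $B$. Its constant is polynomial in $B$, and so is exponential in the dimension even for product densities. This paper removes both the assumptions and the dependence on $B$. Given any class of unnormalized functions with pseudo-dimension $V$, we construct an estimator whose squared Hellinger risk is, with probability $1-e^{-t}$, at most a universal constant times the sum of the approximation error and $\{V\log(en/V)+t\}/n$. This holds for every design and every conditional density. All integrals in the criterion can be replaced by fake responses drawn from earlier fits, in number polynomial in $n$ and in the divergence of the truth from a reference density. The rate is optimal, logarithm included. We also show that no estimator which selects one function of the class and normalizes it can satisfy such an inequality: it must lose a factor $\log B$. For ReLU networks we obtain adaptive rates that are polynomial in the dimension for factorizable densities, and that allow zeros and arbitrary affine distortions for compositional ones.
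\end{abstract}

\section{Introduction}

Reducing density estimation to classification is an old and useful idea \citep{qin,nce}. One simulates fake responses from a known law and learns to separate them from the real ones, and the fitted function never has to integrate to one. This makes the reduction well suited to neural networks. \citet{cindes} developed it into a conditional density estimator and simulator, called CINDES. Their main theorem concerns a conditional density $p_0(y|x)$ on a cube with $1/B\le p_0\le B$, and a class $\cG$ of ReLU networks of depth $L$ and width $N$, truncated at $\log B$. Logistic regression against $n$ uniform fake responses then gives an estimator with
\begin{equation}\label{eq:source}
\|\hat p-p_0\|_2^2\le \mathrm{poly}(B)\Big\{\inf_{g\in\cG}\|g-\log p_0\|_2^2+\frac{(NL)^2\log n+t}{n}\Big\}
\end{equation}
with probability at least $1-2e^{-t}$. They prove a version for general function classes as well. The inequality yields exponents in $n$ that depend only on the low-dimensional structure of $p_0$.

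The curse of dimensionality, however, returns through $B$. If $Y$ has $d$ independent coordinates with a common non-uniform density, then $B\ge e^{cd}$, and \eqref{eq:source} is informative only for exponentially large $n$. Densities with zeros, poles or unbounded support are not covered. The loss is not an artifact of the proof (Remark~\ref{rem:oneshot}). It is the ``density chasm'' known from parametric contrastive estimation \citep{rhodes,lee}.

Related work falls into two groups: (i) \emph{neural estimators} and (ii) \emph{estimators built from robust tests}. In the first group, \citet{xu} dispenses with the lower bound on $p_0$ by mixing it with the reference law, but needs a bounded target and bounded candidates. \citet{lang} profile out the normalizing factor, assuming a bounded interaction function. \citet{fgl} analyze diffusion models for densities bounded above and below. These bounds enter the constants in each case. In the second group, $\rho$-estimators \citep{bbs,bb} satisfy Hellinger oracle inequalities with universal constants over VC-subgraph classes of \emph{normalized} densities, conditional ones included; see also \citet{compton}. \citet{sart} selects among unnormalized conditional candidates, with complexity measured by weights on a countable list. Neither result gives a bound in terms of the pseudo-dimension of an unnormalized conditional class. The obstacle is the mass $x\mapsto\int e^{g(x,y)}dy$. It can be a far more complicated function than $g$, being correct at the observed covariates and wrong elsewhere.

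\subsection{Our contribution}

We prove an oracle inequality that makes no assumption on the distribution of the data, beyond the existence of $p_0$, and none on the range of the function class. The estimator changes CINDES in three ways. It compares candidates in pairs through a bounded score. It draws fake responses in rounds from its own accumulated fit, while reusing the same real responses. Finally, it attaches fake responses to the query covariate as well as to observed ones. Our results are as follows.
\begin{enumerate}
\item In squared Hellinger risk, the factor $\mathrm{poly}(B)$ is replaced by a universal constant (Theorem~\ref{thm:main}). The estimator selects the size of the class by itself, and the bound covers its explicit and implicit forms alike.
\item The distance from $p_0$ to the reference law affects only the amount of simulation. When $p_0\le B$ on the cube, $O(n\log (2B))$ rounds and $\mathrm{poly}(n,\log B)$ fake responses are enough.
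\item The stochastic error $V\log(en/V)/n$ is optimal over classes of pseudo-dimension $V$. Estimators that normalize one member of the class can be forced to have risk of order $1\wedge (V\log B)/n$ (Theorem~\ref{thm:lower}). This applies to CINDES with any number of fake responses, to maximum likelihood and to $\rho$-estimators.
\item For a log-density that is a sum of $s$ terms, each $\beta$-smooth in $d^\star$ variables, the total variation error is $O\{(s\vee d)n^{-\beta/(2\beta+d^\star)}\log^2 n\}$, with a constant free of $s$ and $d$. Compositional rates are preserved under zeros and under arbitrarily ill-conditioned affine maps (Section~\ref{sec:examples}).
\end{enumerate}

Several ingredients are borrowed. The bounded score is that of \citet{bb}, and tests between unnormalized functions appear in \citet{baraud} and \citet{sart}. The mixed strategy we use is a maximal lottery \citep{fishburn}. Drawing negatives from the current model goes back at least to \citet{tu}; see also \citet{grover}. Masses are tracked by products of ratios, as in \citet{jvv}. The passage from a batch of covariates to a high-probability risk bound follows \citet{acsz}, and our second lower bound adapts a multiclass example of \citet{dss}. What we add is a capped update, whose statistical error does not grow with the number of rounds, and the control of the mass at the query point. Our claims concern sample size, and we do not claim a polynomial running time.

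\medskip\noindent\textbf{Organization.} Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:examples} derives rates. The proofs are in the Appendix.

\medskip\noindent\textbf{Notation.} We write $[k]=\{1,\dots,k\}$, $u_+=u\vee0$ and $\log_2^+u=(\log_2u)_+$. The letter $C$ stands for universal constants, and $c_0=10^6$ throughout. No constant has been optimized.

\section{Explicit and Implicit Density Estimation}\label{sec:method}

\subsection{Setup}

Let $\cX\subseteq\R^{d_x}$ and $\cY\subseteq\R^{d_y}$ be Borel sets, let $d=d_x+d_y$, and let $dy$ denote a fixed $\sigma$-finite measure on $\cY$. The data are $n\ge3$ i.i.d.\ pairs $(X_i,Y_i)$, where $X\sim\mu$ and $Y$ has density $p_0(\cdot|x)$ given $X=x$. Both $\mu$ and $p_0$ are unknown and arbitrary. We fix a reference conditional density $q$ with $0<q<\infty$, for example a uniform or Gaussian one.

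For a function $f\ge0$ on $\cX\times\cY$, not necessarily integrable, put
\[
a_f(x)=\int\big(\sqrt{f(x,y)}-\sqrt{p_0(y|x)}\big)^2dy,\qquad
\A(f)=\int\{1\wedge a_f(x)\}\,\mu(dx).
\]
We call $\A(f)$ the approximation error of $f$. The squared Hellinger risk of a conditional density $\hat p$ is $\RH(p_0,\hat p)=\int a_{\hat p}\,d\mu\le2$. By the Cauchy--Schwarz inequality,
\[
\RTV(p_0,\hat p):=\iint|\hat p-p_0|\,dy\,d\mu\le2\sqrt{\RH(p_0,\hat p)}.
\]

\subsection{Background}

The pseudo-dimension $\Pdim(\cF)$ is the largest $v$ for which there are points $z_i$ and levels $u_i$, $i\in[v]$, such that $(\ind\{f(z_i)>u_i\})_{i\in[v]}$ takes all $2^v$ values as $f$ ranges over $\cF$.

\begin{condition}[Function classes]\label{cond}
We are given at most $n^3$ countable classes $\cF_\iota$ of measurable functions from $\cX\times\cY$ to $[0,\infty)$, and integers $V_\iota\in[n]$ with $\Pdim(\cF_\iota)\le V_\iota$. We write $\cF$ for their disjoint union, and $r(f)=r_\iota=V_\iota\log(en/V_\iota)/n$ for $f\in\cF_\iota$.
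\end{condition}

Countability serves only to ensure measurability. Note that $nr_\iota\ge\log(en)$.

Let $\cG(L,N)$ be the set of fully connected ReLU networks on $\R^d$ with $L$ hidden layers of width $N$ and rational weights. Neither the weights nor the outputs are bounded. By \citet{bhlm}, ReLU networks with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$. Hence
\[
\Pdim(\cG(L,N))\le V_{L,N}:=\big\lceil CL(LN^2+dN)\log(LN^2+dN)\big\rceil .
\]
The \emph{neural collection} consists of the classes $\{e^g:g\in\cG(L,N)\}$ and $\{g_+^2:g\in\cG(L,N)\}$, over all $(L,N)$ with $V_{L,N}\le n$. It satisfies Condition~\ref{cond}, since monotone links do not increase the pseudo-dimension. If no pair $(L,N)$ qualifies, we set $\hat p=q$.

\subsection{Our Method}

Let $m=\lfloor n/3\rfloor$. The first $m$ pairs supply the real responses. We begin by estimating $p_0(\cdot|x)$ for all $x$ in a finite multiset $S$ of covariates, which we call a batch.

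In round $j$ we hold a positive function $U_j(x,y)$, the accumulated fit, and an estimate $w_j(x)$ of its mass. At each distinct $x\in S$ we draw $M$ i.i.d.\ fake responses $\tilde Y_l$ from the density proportional to $U_j(x,\cdot)$. They give
\begin{equation}\label{eq:Z}
\hat Z_j(f,x)=\frac{w_j(x)}{M}\sum_{l=1}^M\Big\{1\wedge\frac{f(x,\tilde Y_l)}{U_j(x,\tilde Y_l)}\Big\}
\quad\text{as an estimate of}\quad Z_j(f,x)=\int(f\wedge U_j)(x,y)\,dy .
\end{equation}
A candidate $f$ is charged for accepting fake responses and for its complexity:
\[
\mathsf c_j(f)=\frac1{|S|}\sum_{x\in S}\kappa_j(f,x)+c_0r(f),\qquad \kappa_j(f,x)=9\wedge\hat Z_j(f,x).
\]
It is rewarded for scoring the real responses above a rival $f'$. With $\psi(u,v)=(\sqrt u-\sqrt v)/(\sqrt u+\sqrt v)$ and $\psi(0,0)=0$, its payoff is
\begin{equation}\label{eq:game}
\Gamma_j(f,f')=\frac4m\sum_{i=1}^m\psi\big(f(X_i,Y_i),f'(X_i,Y_i)\big)-\mathsf c_j(f)+\mathsf c_j(f').
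\end{equation}
For two logits $g,g'$ the reward is $\psi(e^g,e^{g'})=\tanh\{(g-g')/4\}$. Since $\Gamma_j$ is antisymmetric, it defines a symmetric zero-sum game between classifiers. Algorithm~\ref{alg} solves this game and adds the solution to $U_j$, capped so that $U_j$ at most doubles.

\begin{algorithm}[t]
\caption{Estimator on a batch $S$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $(X_i,Y_i)_{i\le m}$, the batch $S$, and a number of rounds $T\ge n$. Put $M=c_0n^3T^5$.
\State Replace each $f\in\cF$ by $\min\{\max(f,q/n),2^Tq\}$. Set $U_1=q$ and $w_1=1$.
\For{$j=1,\dots,T$}
\State Draw new fake responses and form \eqref{eq:Z} and \eqref{eq:game}.
\State Find a finitely supported law $\rho_j$ on $\cF$ that maximizes $\inf_{f'\in\cF}\E_{f\sim\rho}\Gamma_j(f,f')$ to within $1/n$.
\State For $x\in S$, write $f^{[j]}(x,y)=(f\wedge U_j)(x,y)\,\ind\{\hat Z_j(f,x)\le9\}$ and set
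\Statex \qquad\quad $U_{j+1}=U_j+\E_{f\sim\rho_j}f^{[j]}$, \quad
$w_{j+1}(x)=w_j(x)+\E_{f\sim\rho_j}\big[\hat Z_j(f,x)\ind\{\hat Z_j(f,x)\le9\}\big]$.
\EndFor
\State \textbf{Output:} the density $\hat p_S(\cdot|x)\propto U_{T+1}(x,\cdot)$, for $x\in S$.
\end{algorithmic}
\end{algorithm}

Two features drive the analysis. The real responses enter \eqref{eq:game} through a term that is the same in every round, so one deviation bound serves all rounds. The cap lets a candidate hide the part of its mass above $U_j$, but doing so raises $U_j$ at that place. After about $\log_2(p_0/q)$ such doublings, hiding mass there no longer pays.

We also allow a version with exact integrals, denoted by $T=\infty$. It omits the clipping in line~2 and plays a single round with $U_1=\infty$ and $\hat Z_1=Z_1$. It outputs $\hat p_S(\cdot|x)\propto\E_{f\sim\rho_1}f^{[1]}(x,\cdot)$, or $q(\cdot|x)$ if this function has mass zero.

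All simulation is driven by one random seed $\omega$, independent of the data. We process the distinct points of $S$ in lexicographic order, and take $\rho_j$ to be the first admissible law in a fixed list of the finitely supported laws with rational weights. Given $\omega$ and the first $m$ pairs, $\hat p_S$ is then a measurable function of the multiset $S$. With $S_k=\{X_{m+1},\dots,X_{m+k}\}$, the final estimator is
\begin{equation}\label{eq:final}
\hat p(y|x)=\frac1m\sum_{k=m+1}^{2m}\hat p_{S_{k-1}\cup\{x\}}(y|x).
\end{equation}
Thus the query point $x$ joins the batch. Without covariates all the terms coincide, and one run is enough.

\medskip\noindent\textbf{Implicit estimation.} To simulate at $x$, choose $k$ uniformly in \eqref{eq:final}, run Algorithm~\ref{alg}, and draw one more fake response at $x$ with fresh randomness. Its law is exactly $\hat p(\cdot|x)$. For finite $T$ the procedure evaluates no integral, but it does need a sampler for the unnormalized densities $U_j$. Rejection from $q$ is always available, because $U_j\le2^{j-1}q$, although it may be slow.

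\section{Theory}\label{sec:theory}

The price of stopping after $T$ rounds is
\begin{equation}\label{eq:eps}
\varepsilon_T=\E\Big[1\wedge\frac1T\log_2^+\frac{p_0(Y|X)}{q(Y|X)}\Big]\le\frac{2(1+\mathsf K)}{T},
\qquad \mathsf K=\E\log\frac{p_0(Y|X)}{q(Y|X)},
\end{equation}
with $\varepsilon_\infty=0$. The inequality uses $u\log(1/u)\le1/e$. Even when $\mathsf K=\infty$, dominated convergence gives $\varepsilon_T\to0$.

\begin{theorem}[Explicit and implicit density estimator]\label{thm:main}
There is a universal constant $C$ with the following property. Let the classes satisfy Condition~\ref{cond}. For every $\mu$ and $p_0$, every $n\ge3$, every $T\in\{n,n+1,\dots,\infty\}$ and every $t>0$, the estimator \eqref{eq:final} satisfies
\[
\RH(p_0,\hat p)\le C\Big\{\min_\iota\Big[\inf_{f\in\cF_\iota}\A(f)+\frac{V_\iota\log(en/V_\iota)}{n}\Big]+\frac tn+\varepsilon_T\Big\}
\]
with probability at least $1-e^{-t}$ over the data and the seed. The term $\varepsilon_T$ can be omitted if $T\ge n(1+\mathsf K)$, and in particular if $T=\infty$.
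\end{theorem}

Nothing on the right-hand side increases with $T$, so there is no stopping rule to tune. The next statement is the case of the neural collection. Pairs with $V_{L,N}>n$ may be included in it because $\RH\le2$.

\begin{corollary}[ReLU networks]\label{cor:nn}
For the neural collection, with probability at least $1-e^{-t}$,
\[
\RH(p_0,\hat p)\le C\Big\{\inf_{L,N}\Big[\inf_{g\in\cG(L,N)}\{\A(e^g)\wedge\A(g_+^2)\}+\frac{V_{L,N}\log n}{n}\Big]+\frac tn+\varepsilon_T\Big\}.
\]
\end{corollary}

\begin{remark}[The bounded case]
In the setting of \eqref{eq:source}, take $q=1$, $\cF=\{e^g:g\in\cG\}$ and $T=\lceil n\log_2(2B)\rceil$. Then
\[
\varepsilon_T\le1/n,\qquad \A(e^g)\le (B/4)\|g-\log p_0\|_2^2,\qquad \|\hat p\wedge B-p_0\|_2^2\le4B\,\RH(p_0,\hat p).
\]
So Theorem~\ref{thm:main} returns a bound of the form \eqref{eq:source}, with $B$ entering only through the change of metric. The stochastic term is $V_{L,N}\log n/n$. This is what the covering argument of \citet{cindes} yields; their displayed statement omits the logarithm contained in the pseudo-dimension.
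\end{remark}

\begin{remark}[One round is not enough]\label{rem:oneshot}
Let $\cY=[0,1]$, $B\ge2n$ and $I=[0,1/B]$. Let $p_0$ spread mass $1/2$ uniformly on $I$ and mass $1/2$ uniformly on its complement. The class $\{p_0,\,p_0(1+\ind_I)\}$ has pseudo-dimension one and values in $[1/B,B]$. With probability at least $1/4$, $I$ contains a real response and none of $n$ uniform fake responses. The logistic loss then strictly prefers the second function, which gives $I$ mass $2/3$ after normalization. Hence CINDES has constant error until $n$ is of order $B$.
\end{remark}

More fake responses would repair that example. Part (b) of the next theorem gives a class for which they do not help, and neither does any change of loss function. Part (a) shows that our stochastic term is optimal.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $V\in[n]$, and let $\cY=[0,1]$ carry Lebesgue measure.
\begin{enumerate}
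\item[(a)] There is a finite class $\cF$ of densities with $\Pdim(\cF)\le V$ such that every estimator has
\[
\max_{p_0\in\cF}\E\,\RH(p_0,\hat p)\ge\frac{V\log(en/V)}{15n}.
\]
\item[(b)] For every integer $D\ge4$ there are a finite set $\cX$ and a finite class $\cF$, with $\Pdim(\cF)\le V$ and values in $[1,2^D+1]$, for which the following holds. For every possibly randomized estimator of the form $\hat p(y|x)=\hat c(x)\hat f(x,y)$ with $\hat f\in\cF$, there is a pair $(\mu,p_0)$ such that
\[
\min_{f\in\cF}\A(f)=0\qquad\text{and}\qquad \E\,\RH(p_0,\hat p)\ge\frac1{40}\Big(1\wedge\frac{VD}{n}\Big).
\]
\end{enumerate}
\end{theorem}

For $V=1$ and $D\ge n\vee4$, all estimators in part (b) have constant risk, whereas ours has risk $O(\log n/n)$. Theorem~\ref{thm:main} therefore cannot be obtained by applying $\rho$-estimation to the normalized class. This phenomenon is due to the covariates: without them, the case $T=\infty$ is a variant of the results of \citet{bb}. The lower bounds concern general classes, and we do not assert them for the particular classes $\cG(L,N)$.

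\section{Examples and Convergence Rates}\label{sec:examples}

In this section $dy$ is Lebesgue measure and $\hat p$ uses the neural collection. It is told neither the structure nor the smoothness of $p_0$.

\begin{definition}
For $\beta\ge1$, a function on $\R^k$ is $(\beta,C_0)$-smooth if its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $C_0$, and those of the highest order are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $C_0$. For a finite set $\mathcal O\subset[1,\infty)\times\mathbb N$, let $\mathcal H(d,0,\mathcal O,C_0)$ be the set of coordinate maps on $\R^d$. Let $\mathcal H(d,l,\mathcal O,C_0)$ consist of all $\phi(h_1,\dots,h_k)$ with $(\beta,k)\in\mathcal O$, $\phi$ $(\beta,C_0)$-smooth and $h_i\in\mathcal H(d,l-1,\mathcal O,C_0)$. Put $\alpha^\star=\min_{(\beta,k)\in\mathcal O}\beta/k$.
\end{definition}

\subsection{Factorizable structure in growing dimension}

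\begin{corollary}\label{cor:factor}
Let $\cX\times\cY=[0,1]^d$ and $q=1$. Suppose that $\log p_0$ is a sum of $s$ functions, each $(\beta,C_0)$-smooth and depending on at most $d^\star$ coordinates. If $T\ge ns$, then with probability at least $1-n^{-100}$,
\[
\RTV(p_0,\hat p)\le C'(s\vee d)\,n^{-\frac{\beta}{2\beta+d^\star}}\log^2n,
\]
where $C'$ depends only on $(\beta,d^\star,C_0)$.
\end{corollary}

This covers Markov random fields with any strength of interaction $C_0$. The corresponding result of \citet{cindes} has the same exponent, but its constant is polynomial in $B$, which can be exponential in $s$. Here a sample size polynomial in $s$ and $d$ is sufficient. We do not claim that the power of $s\vee d$ is optimal.

\subsection{Compositional structure with zeros and unknown geometry}

\begin{corollary}\label{cor:hcm}
Let $\cY=\R^{d_y}$. Write $\bar x=A_1x+b_1$ and $\bar y=A_2x+A_3y+b_2$ for unknown matrices and vectors, with $A_3$ invertible. Suppose that $\bar X\in[0,1]^{d_x}$ almost surely and
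\[
p_0(y|x)=|\det A_3|\;h(\bar x,\bar y)_+^2\;\ind\{\bar y\in[0,1]^{d_y}\}
\qquad\text{for some }h\in\mathcal H(d,l,\mathcal O,C_0).
\]
Then, with probability at least $1-n^{-100}$,
\[
\RH(p_0,\hat p)\le C'n^{-\frac{2\alpha^\star}{2\alpha^\star+1}}\log^4n+C\varepsilon_T,
\]
where $C'$ depends only on $(d,l,\mathcal O,C_0)$.
\end{corollary}

The density may vanish on unknown regions, and it may concentrate in an arbitrarily thin slab that moves with $x$. The thinness affects only the number of rounds needed. Bounds based on covering networks in the supremum norm do not give this uniformity, since the weights required grow with $A_3$.

\appendix

\section{Proofs for the Oracle Inequality}

\subsection{A Bound on Batches}

Fix $f^\circ\in\cF$ that minimizes $\A(f)+r(f)$ to within $1/n$. For finite $T$, from now on $\cF$ denotes the clipped class and $f^*$ the clipped version of $f^\circ$. For $T=\infty$ put $f^*=f^\circ$. Clipping is a contraction on the square-root scale, and it moves $\sqrt{p_0}$ by an amount whose square is at most $q/n+p_0\ind\{p_0>2^Tq\}$. Also $\Pr\{p_0(Y|X)>2^Tq(Y|X)\}\le\varepsilon_T$. Therefore
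\begin{equation}\label{eq:clip}
\A(f^*)\le2\A(f^\circ)+2/n+2\varepsilon_T,\qquad r(f^*)=r(f^\circ).
\end{equation}
Let $P_m$ be the empirical law of the first $m$ pairs, and note that $m\ge n/5$. Write
\[
\psi_f=\psi(f,f^*),\qquad \av{u}=\frac1k\sum_{x\in S_k}u(x),\qquad
H_f(x)=\int\big(4\psi_f+\tfrac14\psi_f^2\big)p_0\,dy\le\frac{17}4 .
\]
Let $e_T(x)$ be the expectation defining $\varepsilon_T$, taken conditionally on $X=x$. The first two propositions control the real and the fake responses.

\begin{proposition}\label{prop:real}
With probability at least $1-e^{-t}$, for all $m<k\le2m$ and all $f\in\cF$,
\[
4P_m\psi_f\le\av{H_f}+c_0r(f)+c_0t/n .
\]
\end{proposition}

\begin{proposition}\label{prop:fake}
Let $T<\infty$, and fix the data and a batch $S$ of at most $n$ points. With probability at least $1-e^{-n}/n$ over the seed, $|\hat Z_j(f,x)-Z_j(f,x)|\le1/n$ for all $j\in[T]$, $x\in S$ and $f\in\cF$.
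\end{proposition}

The third is deterministic.

\begin{proposition}\label{prop:batch}
Let $m<k\le2m$. Suppose that the event of Proposition~\ref{prop:real} holds and, if $T<\infty$, that the event of Proposition~\ref{prop:fake} holds for $S_k$. Then
\[
\av{a_{\hat p_{S_k}}}\le C\big\{\av{(1\wedge a_{f^*})+e_T}+r(f^*)+t/n\big\}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\xi_i\in[0,1]$ be a finite adapted sequence, with conditional means $\bar\xi_i$ given the past. On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So $\exp\sum(\xi_i-2\bar\xi_i)$ and $\exp\sum(\bar\xi_i/2-\xi_i)$ are supermartingales, and each of
\begin{equation}\label{eq:mart}
\textstyle\sum_i\xi_i\le2\sum_i\bar\xi_i+t,\qquad\qquad \sum_i\bar\xi_i\le2\sum_i\xi_i+2t
\end{equation}
holds with probability at least $1-e^{-t}$.

We may assume $t\le n$, since $\RH\le2$. Condition on $\omega$ and the first $m$ pairs, and put
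\[
\xi_k=\tfrac12a_{\hat p_{S_k}}(X_{m+k})\in[0,1],\qquad m<k\le2m .
\]
First reveal the covariates in increasing order. The conditional mean of $\xi_k$ is then $\frac12\int a_{\hat p_{S_{k-1}\cup\{x\}}}(x)\,\mu(dx)$. Since $f\mapsto a_f(x)$ is convex, \eqref{eq:final} and the second inequality in \eqref{eq:mart} give
\[
\RH(p_0,\hat p)\le\frac4m\Big(\sum_k\xi_k+t\Big).
\]
Next let $k$ decrease, and use the $\sigma$-fields generated by the multiset $S_k$ and by $X_{m+k+1},\dots,X_{3m}$. Such a $\sigma$-field determines $\xi_{k'}$ for all $k'>k$. Given it, $X_{m+k}$ is uniform on $S_k$, so $\xi_k$ has conditional mean $\frac12\av{a_{\hat p_{S_k}}}$. The first inequality in \eqref{eq:mart} gives
\[
\sum_k\xi_k\le\sum_k\av{a_{\hat p_{S_k}}}+t .
\]
Finally let $u=\{(1\wedge a_{f^*})+e_T\}/2\in[0,1]$. The first inequality in \eqref{eq:mart} gives, for all $k$ at once,
\[
\av{u}\le\frac1m\sum_{i=1}^{2m}u(X_{m+i})\le2\{\A(f^*)+\varepsilon_T\}+\frac tm .
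\]
These three displays, the event of Proposition~\ref{prop:real}, and the events of Proposition~\ref{prop:fake} for the $m$ batches $S_k$ hold together with probability at least $1-5e^{-t}$. There, Proposition~\ref{prop:batch} and \eqref{eq:clip} yield
\[
\RH(p_0,\hat p)\le C\{\A(f^\circ)+r(f^\circ)+\varepsilon_T+(t+1)/n\}.
\]
Replace $t$ by $t+\log5$ and use $r(f)\ge1/n$. The last sentence of the theorem follows from \eqref{eq:eps}. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}

\begin{lemma}\label{lem:point}
Let $p,f,f^*\ge0$ be numbers, let $U\in(0,\infty]$, and put $\psi=\psi(f,f^*)$. Then
\[
p\big(4\psi+\tfrac14\psi^2\big)-(f\wedge U)+f^*\le6(\sqrt{f^*}-\sqrt p)^2-\tfrac14(\sqrt{f\wedge U}-\sqrt p)^2+7p\,\ind\{U\le f,\ U<9p\}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=\sqrt p-\sqrt{f^*}$, $\gamma=\sqrt p-\sqrt f$ and $\nu=(\sqrt f+\sqrt{f^*})/2$. Then $2\nu\psi=\alpha-\gamma$, $\sqrt p-\nu=(\alpha+\gamma)/2$ and $4\nu^2\psi=f-f^*$. Hence
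\[
4\psi p-f+f^*=4\psi(p-\nu^2)=2(\alpha^2-\gamma^2)+\psi(\alpha+\gamma)^2\le5\alpha^2-\tfrac12\gamma^2,
\]
where we used $(\alpha+\gamma)^2\le3\alpha^2+\frac32\gamma^2$. Moreover $\sqrt p\,|\psi|\le\frac12(|\alpha-\gamma|+|\alpha+\gamma|)=|\alpha|\vee|\gamma|$, so $p\psi^2\le\alpha^2+\gamma^2$. This proves the claim when $f<U$.

When $f\ge U$, use $|\psi|\le1$, $f^*\le2p+2\alpha^2$ and $(\sqrt U-\sqrt p)^2\le U+p$. The left-hand side plus $\frac14(\sqrt U-\sqrt p)^2$ is then at most $2\alpha^2+\frac{13}2p-\frac34U$. The quantity $\frac{13}2p-\frac34U$ is at most $7p$, and it is nonpositive if $U\ge9p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
\underline{\sc Step 1. One covariate.} Let $b_j(f,x)=\int p_0\ind\{f^{[j]}=U_j<9p_0\}\,dy$. We claim that for all $j$, $f$ and $x\in S_k$,
\begin{equation}\label{eq:onex}
H_f(x)-\kappa_j(f,x)+\kappa_j(f^*,x)\le14\{1\wedge a_{f^*}(x)\}-\tfrac14a_{f^{[j]}}(x)+7b_j(f,x)+2/n .
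\end{equation}
We always have $\kappa_j(f^*,x)\le9\wedge(\int f^*dy+1/n)$. There are three cases.
\begin{itemize}
\item Suppose $a_{f^*}(x)\le1$ and $\hat Z_j(f,x)\le9$. Then $f^{[j]}=f\wedge U_j$ at $x$, and $\kappa_j(f,x)\ge Z_j(f,x)-1/n$. Integrating Lemma~\ref{lem:point} over $y$ gives \eqref{eq:onex}.
\item Suppose $a_{f^*}(x)\le1$ and $\hat Z_j(f,x)>9$. Then $f^{[j]}(x,\cdot)=0$, so $a_{f^{[j]}}(x)=1$. The triangle inequality gives $\int f^*dy\le4$. The left-hand side of \eqref{eq:onex} is at most $\frac{17}4-9+4+\frac1n\le-\frac14+\frac1n$.
\item Suppose $a_{f^*}(x)>1$. We have $a_{f^{[j]}}(x)\le1+\int f^{[j]}dy\le1+\kappa_j(f,x)+1/n$. So the left-hand side plus $\frac14a_{f^{[j]}}(x)$ is at most $\frac{17}4+9+\frac14(1+\frac1n)\le14$.
\end{itemize}

\noindent\underline{\sc Step 2. One round.} Average \eqref{eq:onex} over $S_k$ and apply Proposition~\ref{prop:real}. The penalty $c_0r(f)$ cancels, and for every $f$,
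\begin{equation}\label{eq:round}
\Gamma_j(f,f^*)\le\Theta-\tfrac14\av{a_{f^{[j]}}}+7\av{b_j(f,\cdot)},\qquad
\Theta:=14\av{1\wedge a_{f^*}}+c_0r(f^*)+\frac{c_0t+2}{n}.
\end{equation}

Let $T<\infty$. By clipping, the vectors $(\log f(X_1,Y_1),\dots,\log f(X_m,Y_m),\mathsf c_j(f))$ form a bounded subset of $\R^{m+1}$. The payoff $\Gamma_j(f,f')$ is a Lipschitz function of the vectors of $f$ and $f'$. On any finite net of this set the game is a finite antisymmetric one, so its value is zero by the minimax theorem. Refining the net shows that $\sup_\rho\inf_{f'}\E_{f\sim\rho}\Gamma_j(f,f')\ge0$. Hence $\E_{f\sim\rho_j}\Gamma_j(f,f^*)\ge-1/n$.

Let $T=\infty$. Then $b_1=0$, and \eqref{eq:round} with antisymmetry gives $\inf_{f'}\Gamma_1(f^*,f')\ge-\Theta$. Hence $\E_{f\sim\rho_1}\Gamma_1(f,f^*)\ge-\Theta-1/n$.

In both cases, \eqref{eq:round} implies
\begin{equation}\label{eq:round2}
\tfrac14\E_{f\sim\rho_j}\av{a_{f^{[j]}}}\le2\Theta+1/n+7\,\E_{f\sim\rho_j}\av{b_j(f,\cdot)}.
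\end{equation}

\noindent\underline{\sc Step 3. Counting doublings.} Let $T<\infty$, fix $(x,y)$, and put $\pi_j=\rho_j\{f:f^{[j]}(x,y)=U_j(x,y)\}$. At this point,
\[
2^{\pi_j}U_j\le(1+\pi_j)U_j\le U_{j+1}\le2U_j .
\]
The rounds with $U_j<9p_0$ form an initial segment $[J]$ of $[T]$. If it is nonempty, then $\sum_{j\le J}\pi_j\le\log_2(U_{J+1}/q)\le\log_2(18p_0/q)$. This sum is also at most $T$. Integrating against $p_0(y|x)\,dy$ gives
\begin{equation}\label{eq:count}
\frac1T\sum_{j=1}^T\E_{f\sim\rho_j}b_j(f,x)\le e_T(x)+\frac5T .
\end{equation}

\noindent\underline{\sc Step 4. Conclusion.} For $T<\infty$, let $\bar f=U_{T+1}/(T+1)$. This is the average of $q$ and the $T$ functions $\E_{f\sim\rho_j}f^{[j]}$. Convexity, $a_q\le2$, \eqref{eq:round2}, \eqref{eq:count} and $T\ge n$ give
\[
\av{a_{\bar f}}\le8\Theta+28\av{e_T}+C/n .
\]
For $T=\infty$, the same bound holds with $\bar f=\E_{f\sim\rho_1}f^{[1]}$, by \eqref{eq:round2}. In a Hilbert space, $\|v/\|v\|-u\|\le2\|v-u\|$ whenever $\|u\|=1$ and $v\ne0$. Hence $a_{\hat p_{S_k}}(x)\le4a_{\bar f}(x)$. This is also true if $\bar f(x,\cdot)$ has mass zero, since then $a_{\bar f}(x)=1$. The proposition follows because $1/n\le r(f^*)$.
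\end{proof}

\subsection{Proofs of Propositions~\ref{prop:real} and~\ref{prop:fake}}

We need two facts about the pseudo-dimension. First, it does not increase if each $f$ is replaced by $z\mapsto\varphi(z,f(z))$, where every $\varphi(z,\cdot)$ is nondecreasing. To see this, take $2^v$ functions whose transforms shatter $(z_i,u_i)_{i\in[v]}$. The original functions shatter the same points at the levels $\max\{f(z_i):\varphi(z_i,f(z_i))\le u_i\}$, the maximum being over those $2^v$ functions. In particular, clipping preserves Condition~\ref{cond}.

Second, \citet[Corollary 3]{haussler} shows the following. For any probability measure $Q$ and $0<\epsilon\le1$, a class of $[0,1]$-valued functions with pseudo-dimension at most $V$ has $\epsilon$-packing number at most $e(V+1)(2e/\epsilon)^V$ in $L_1(Q)$. We combine this with an offset symmetrization, as in \citet{lrs}.

\begin{lemma}\label{lem:offset}
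Let $\Phi$ be a countable class of $[-1,1]$-valued functions with $\Pdim(\Phi)\le V$, where $V\ge1$. Let $Q_k$ be the empirical law of $k$ i.i.d.\ points from $Q$. For $K\ge k\vee V$ and $0<\eta\le1/2$, the variables
\[
\Delta^\pm=\sup_{\phi\in\Phi}\{\pm(Q_k-Q)\phi-\eta(Q_k+Q)\phi^2\}
\]
satisfy $\log\E\exp(\eta k\Delta^\pm)\le7V\log(eK/V)$.
\end{lemma}

\begin{proof}
Introduce an independent copy $(z_i')$ of the sample $(z_i)$ and independent random signs $\epsilon_i$. By Jensen's inequality and symmetry, $\E\exp(\eta k\Delta^\pm)\le\E\exp\{\eta\sup_\phi G(\phi)\}$, where
\[
G(\phi)=\sum_{i=1}^k\Big(\epsilon_i\{\phi(z_i)-\phi(z_i')\}-\eta\{\phi(z_i)^2+\phi(z_i')^2\}\Big).
\]
Condition on the $2k$ points. For a fixed $\phi$ we have $\E e^{\eta G(\phi)}\le1$, because $\cosh u\le e^{u^2/2}$ and $(u-v)^2/2\le u^2+v^2$. By Haussler's bound, $\Phi$ contains a net of at most $e(V+1)(4eK/V)^V$ functions, with radius $V/K$ in the empirical $L_1$ norm of the $2k$ points. Passing to the net changes $G$ by at most $(1+2\eta)2kV/K\le4V$. So the expectation is at most $e^{2V+1}(V+1)(4eK/V)^V\le(eK/V)^{7V}$.
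\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Let $\eta=1/128$, $\phi_1=\psi_f/2+\eta\psi_f^2$ and $\phi_2=\psi_f/2+3\eta\psi_f^2$. Both are pointwise nondecreasing transforms of $f$, and $|\phi_1|,|\phi_2|\le|\psi_f|\le1$. Let $P$ be the law of $(X,Y)$, and let $P_k'$ be the empirical law of the pairs numbered $m+1,\dots,m+k$. Let $\Delta_\iota$ be the variable $\Delta^+$ for $\{\phi_1:f\in\cF_\iota\}$ and $P_m$. Let $\Delta'_{\iota,k}$ be the variable $\Delta^-$ for $\{\phi_2:f\in\cF_\iota\}$ and $P'_k$. For $f\in\cF_\iota$,
\begin{align*}
\tfrac12P_m\psi_f&\le P_m(\phi_1-\eta\phi_1^2)\le P(\phi_1+\eta\phi_1^2)+\Delta_\iota\le P(\phi_2-\eta\phi_2^2)+\Delta_\iota\\
&\le P_k'(\phi_2+\eta\phi_2^2)+\Delta_\iota+\Delta'_{\iota,k}
\le P'_k\big(\tfrac12\psi_f+4\eta\psi_f^2\big)+\Delta_\iota+\Delta'_{\iota,k}.
\end{align*}
Multiply by $8$ and integrate out the responses $Y_{m+1},\dots,Y_{m+k}$. This gives
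\[
4P_m\psi_f\le\av{H_f}+8\Delta_\iota+8\bar\Delta_{\iota,k},\qquad
\bar\Delta_{\iota,k}=\E[\Delta'_{\iota,k}\mid X_{m+1},\dots,X_{m+k}].
\]
Apply Lemma~\ref{lem:offset} with $K=n$. By Jensen's inequality, its conclusion passes from $\Delta'_{\iota,k}$ to $\bar\Delta_{\iota,k}$. There are at most $n^4$ variables $\Delta_\iota$ and $\bar\Delta_{\iota,k}$ in total. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ each of them is at most
\[
\frac{7nr_\iota+4\log n+t}{\eta m}\le640\Big(11r_\iota+\frac tn\Big).
\]
It remains to note that $16\cdot640\cdot11\le c_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fake}]
Put $W_j(x)=\int U_j(x,y)\,dy$, $v_j=Z_j/W_j$, $\hat v_j=\hat Z_j/w_j$ and $\delta=1/(18nT^2)$. Given the earlier rounds, $\hat v_j(f,x)$ is an average of $M$ i.i.d.\ values of $1\wedge(f/U_j)$, and its mean is $v_j(f,x)$. For fixed $x$ and $\iota$, these functions have pseudo-dimension at most $n$. Apply Lemma~\ref{lem:offset} with $K=M$ and $\eta=\delta/4$, and take a union bound over signs, rounds, covariates and classes. We get $|\hat v_j-v_j|\le\delta$ for all $(j,x,f)$, except with probability at most
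\[
2Tn^4\exp\{7n\log(eM)-\delta^2M/8\}\le2Tn^4\exp(91nT-385nT)\le e^{-n}/n .
\]
Here we used $\log(eM)\le15+8\log T\le13T$.

Work on this event, and write $\chi=\ind\{\hat Z_j(f,x)\le9\}$. The updates read
\[
W_{j+1}=W_j(1+\E_{f\sim\rho_j}[v_j\chi]),\qquad w_{j+1}=w_j(1+\E_{f\sim\rho_j}[\hat v_j\chi]).
\]
Since $W_1=w_1=1$, it follows that $|\log(W_j/w_j)|\le(j-1)\delta\le1$. Also $w_j\le9T$, because each round adds at most $9$. Therefore
\[
|\hat Z_j-Z_j|\le w_j\big(|\hat v_j-v_j|+|1-W_j/w_j|\big)\le9T\{\delta+2(T-1)\delta\}\le1/n. \qedhere
\]
\end{proof}

\section{Proofs for the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $u=n/V$ and $J=\lceil4u/\log(eu)\rceil$, so that $4\le J\le5u/\log(eu)$. Split $[0,1]$ into $V$ equal blocks, each made of $J+1$ equal cells. For $\theta\in[J+1]^V$, let $p_\theta$ be the uniform density on what remains after deleting cell $\theta_v$ from each block $v$. These functions take two values. They agree at any two points of one cell, and none of them vanishes in two different cells of one block. So a shattered set has at most one point per block, and the pseudo-dimension is at most $V$.

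Give $\theta$ the uniform prior, and let $E_v$ be the set of cells of block $v$ that contain no observation. The posterior law of $\theta_v$ is uniform on $E_v$. The Bayes risk is at least the expected integral of the posterior variance of $\sqrt{p_\theta}$, which is
\[
\E\sum_{v=1}^V\frac1{VJ}\Big(1-\frac1{|E_v|}\Big)\ge\frac{\Pr(|E_1|\ge2)}{2J}.
\]
The count $|E_1|-1$ has mean
\[
\lambda=J\Big(1-\frac1{VJ}\Big)^n\ge Je^{-2u/J}\ge\frac{4\sqrt{eu}}{e\log(eu)}\ge2 .
\]
Its second moment is at most $\lambda+\lambda^2$, since $(1-2\pi)^n\le(1-\pi)^{2n}$ for $\pi=1/(VJ)$. Hence $\Pr(|E_1|\ge2)\ge\lambda/(1+\lambda)\ge2/3$. The Bayes risk is thus at least $1/(3J)\ge\log(eu)/(15u)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $\cX=\{0\}\cup([V]\times[D]\times\{0,1\})$. Partition $[0,1]$ into intervals $I_\sigma$ of length $2^{-D}$, indexed by $\sigma\in\{0,1\}^D$. For $\theta\in\{0,1\}^{V\times D}$ with rows $\theta_v$, define $f_\theta(0,y)=1$ and
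\[
f_\theta((v,i,b),y)=1+2^D\,\ind\{b\ne\theta_{vi}\}\,\ind\{y\in I_{\theta_v}\}.
\]
Consider two points with the same $v$. If some $f_\theta$ exceeds $1$ at both, then both have $y\in I_{\theta_v}$. Any $f_{\theta'}$ that exceeds $1$ at one of them has $\theta'_v=\theta_v$, and so exceeds $1$ at the other too. Such a pair cannot be shattered, and the pseudo-dimension is at most $V$.

Let $p_0\equiv1$ and $\pi=\min\{1/(VD),1/(2n)\}$. Let $\mu_\theta$ put mass $\pi$ on each point $(v,i,\theta_{vi})$ and the remaining mass on $0$. Under $\mu_\theta$ we have $\A(f_\theta)=0$. Draw $\theta$ uniformly and write $\hat f=f_{\hat\theta}$. The point $(v,i,\theta_{vi})$ is absent from the sample with probability at least $1-n\pi\ge1/2$. In that case $\theta_{vi}$ is a fair bit given the data. Hence $\Pr(\hat\theta_{vi}\ne\theta_{vi})\ge1/4$.

If $\hat\theta_{vi}\ne\theta_{vi}$, then at $x=(v,i,\theta_{vi})$ we have $\int\hat f\,dy=2$ and $\int\hat f^{1/2}dy\le1+2^{-D/2}\le5/4$. Whatever the value of $\hat c(x)$,
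\[
a_{\hat p}(x)\ge1-\frac{(\int\hat f^{1/2}dy)^2}{\int\hat f\,dy}\ge\frac7{32}>\frac15 .
\]
The average risk is therefore at least $VD\pi/20\ge\frac1{40}(1\wedge VD/n)$. \qed

\section{Proofs for the Examples}

We use the following form of Theorems 2(a) and 3(a) of \citet{kl}. For every $h\in\mathcal H(d,l,\mathcal O,C_0)$ and every integer $N\ge2$, some ReLU network of depth at most $c\log N$ and width at most $cN$ is within $cN^{-2\alpha^\star}$ of $h$, uniformly on $[0,1]^d$. Here $c$ depends only on $(d,l,\mathcal O,C_0)$. Below, $\lesssim$ hides constants with the dependence allowed in the respective corollary, and we take $t=100\log n$.

\subsection{Proof of Corollary~\ref{cor:factor}}

We may assume $s\vee d\le n$, since otherwise the bound is trivial. Take $N=\lceil n^{d^\star/(4\beta+2d^\star)}\rceil$. Approximate each of the $s$ terms as a function of $d^\star$ variables, and place the resulting networks side by side. This gives a network $g$ of depth $\lesssim\log n$ and width $\lesssim sN$ with
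\[
\tau:=\|g-\log p_0\|_\infty\lesssim s\,n^{-\beta/(2\beta+d^\star)}.
\]
Its weights can be taken rational, because the cube is compact. We have $\A(e^g)\le1\wedge(e^{\tau/2}-1)^2\le\tau^2$. The pseudo-dimension bound for this architecture is $\lesssim(s\vee d)^2N^2\log^3n$. Finally $\log p_0\le C_0s$, so $\varepsilon_T\lesssim1/n$. Corollary~\ref{cor:nn} gives $\RH\lesssim(s\vee d)^2n^{-2\beta/(2\beta+d^\star)}\log^4n$, and $\RTV\le2\sqrt{\RH}$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:hcm}}

Take $N=\lceil n^{1/(4\alpha^\star+2)}\rceil$, and let $g_1$ be a network within $\tau=cN^{-2\alpha^\star}$ of $h$ on the cube. For $\Lambda>0$ define
\[
g(x,y)=|\det A_3|^{1/2}\Big[g_1(\bar x,\bar y)-\Lambda\sum_{i=1}^{d_y}\{(-\bar y_i)_++(\bar y_i-1)_+\}\Big].
\]
The affine map is absorbed into the first layer, so $g$ is a network with the depth of $g_1$ and $2d_y$ more units per layer. Change variables from $y$ to $\bar y$ in $a_{g_+^2}(x)$. The cube contributes at most $\tau^2$. Since $g_1$ is Lipschitz, the contribution of the complement tends to zero as $\Lambda\to\infty$, uniformly over $\bar x\in[0,1]^{d_x}$. For large $\Lambda$ we thus have $\A(g_+^2)\le2\tau^2$, and $g(x,y)$ tends to $-\infty$ at least linearly in $\|y\|$ for each $x$.

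Perturbing the weights to nearby rational values changes $g$ by $o(1)(1+\|x\|+\|y\|)$. By dominated convergence, first in $y$ and then in $x$, some rational network of the same size has $\A(g_+^2)\le3\tau^2$. The pseudo-dimension bound for this size is $\lesssim N^2\log^3n$. Corollary~\ref{cor:nn} now gives the result. \qed

\end{document}
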